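\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\title{How Much Communication Does\\ Feasible Dynamic Power Allocation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Maros and Jald\'en use ADMM to follow a time-varying power allocation while meeting the capacity limits and the power balance at every step. Their operator may need a few numbers from every user. We determine how far this traffic can be reduced by deterministic protocols in which $s$ feeders, of $n$ users each, simultaneously send real numbers that depend continuously on their current limits. The optimum moves by at most a known $\Delta$ per step. With one round of $m\ge2$ numbers per feeder and free access to past data, the optimal worst-case tracking error plus $\Delta$ is $\Theta(\min(n,s)^{1/(2\lfloor m/2\rfloor)}\Delta)$. For $n=s=\sqrt N$, an error of $O(\Delta)$ takes $\Theta((\log N)^{1/r})$ numbers per feeder and step with a fixed number $r$ of rounds, and $\Theta(\log\log N)$ with any number of rounds. Given a warm start, these two rates are attained without free past data.
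\end{abstract}

\section{Introduction}
An operator that dispatches many small units must keep each of them within limits that change quickly and are known only locally, and must balance the system at all times. The price-based method of \cite{od3} tracks the optimum from aggregate measurements, but it has no box constraints and does not keep the balance exactly. The scheme of \cite{oneway} keeps demand below supply in a static problem. Maros and Jald\'en \cite{mj} obtain both tracking and exact feasibility by including a cooperative projection in ADMM. Their error bound is expressed through the drift, the step size and the condition number. The projection, however, may bring $\Theta(N)$ real numbers to the operator, where $N$ is the number of users. We ask how much of this exchange is necessary.

The usual way to reduce it is to let an aggregator summarize the flexibility of a group of users \cite{muller,chen}. Accordingly, we divide the users into $s$ feeders of size $n$ and count the real numbers that each feeder sends to the operator. As in the theory of message spaces \cite{mount,nisan}, some regularity is needed to stop one number from encoding many. We require protocols to be deterministic and messages to be continuous in the sender's current limits. Within a round, the feeders speak simultaneously. Let $K=\min(n,s)$, and let $\Delta$ be a known bound on the drift of the optimum. We prove the following.
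\begin{itemize}
\item With one round of $m\ge2$ numbers and free past data, the optimal error plus $\Delta$ equals $K^{1/(2\lfloor m/2\rfloor)}\Delta$ up to absolute constant factors (Theorem \ref{th:one}).
\item With any fixed number of rounds of fixed length, the error still grows as a power of $K$ (Theorem \ref{th:many}).
\item If $K$ is at least a fixed power of $N$, an error of $O(\Delta)$ takes $\Theta((\log N)^{1/r})$ numbers in a fixed number $r$ of rounds, and $\Theta(\log\log N)$ numbers if $r$ is free. The upper bounds need a warm start but no free past data (Theorem \ref{th:all} and Corollary \ref{cor}).
\end{itemize}
The lower bounds hold when the costs are identical, static, known quadratics and the supply is constant. They are caused by the changing limits alone.

The tracking lower bound of \cite{madden} concerns gradient oracles and conditioning, which play no role here. The closest techniques come from the recovery of a vector from adaptive continuous measurements. Logarithmically many such measurements suffice \cite{knu}, and lower bounds were obtained recently \cite{ullrich,noisy}. Those bounds do not settle our question, since the operator need not recover the limits. Indeed, two numbers per feeder suffice when $s$ is bounded. We have to hide the same scale of flexibility in many feeders at once, and keep the drift small after the operator has learned the demand. Our topological tool, Lemma \ref{lem:hide}, is a variant of Gromov's theorem on the width of fibers (see \cite[Theorem 2.1]{bb}) and of Lebesgue-type covering theorems such as those in \cite{karasev}. We phrase it with Holszty\'nski's universal maps \cite{hol} and prove it in full.

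\section{Problem Formulation and Algorithms}
We take the problem of \cite{mj} with one supplier. At time $k$ it reads
\begin{equation}\label{eq:problem}
\min_{\p\in\mathbb R^N}\ \sum_{i=1}^N f_i(p_i,k)\qquad\text{s.t.}\qquad \underline p_i^{[k]}\le p_i\le\overline p_i^{[k]},\qquad \one^T\p=P^{[k]} .
\end{equation}
Its solution is $\p^{\star[k]}$. The limits are finite, and a user's two limits may coincide. All norms are Euclidean. We have $N=sn$, and $\x_g$ denotes the block of a vector $\x$ that belongs to feeder $g$. A feeder knows the costs and limits of its own users, and the operator knows $P^{[k]}$.

A \emph{protocol} with schedule $(m_1,\dots,m_r)$, $m_t\ge1$, runs $r$ rounds at each time $k\ge1$. In round $t$ all feeders simultaneously send $m_t$ real numbers to the operator, who then sends them replies of any length. After the last reply each feeder chooses its block of the allocation $\q^{[k]}$. All rules are deterministic and may depend on $k$, $g$ and $\Delta$. Unless we say otherwise, they may also depend on all the data of all earlier problems. We call this \emph{free past data}. The only regularity condition is that, with everything else fixed, a feeder's message is continuous in its current limits. Replies and allocation rules may be discontinuous.

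This class contains the feasible ADMM scheme of \cite{mj}, whose projection can be computed after one round of $3n$ numbers. It also contains, for any grouping of the users, every protocol in which the operator measures sums of continuous functions of individual users' limits.

We use three algorithms. Each receives a reference $\z$ and a radius $D$ with $\|\z-\p^\star\|\le D$, and returns a feasible point near $\z$. With free past data we take $\z=\p^{\star[k-1]}$ and $D=\Delta$. To describe them we drop $k$ and translate the problem so that $\z=0$. Let $[\cdot]$ be the projection onto the box, and let $\cc=[0]$. The projection inequality gives
\begin{equation}\label{eq:pyth}
\|\cc\|^2+\|\p^\star-\cc\|^2\le D^2 .
\end{equation}
Each algorithm has an integer parameter $\ell\ge1$. Algorithms \ref{alg:budget} and \ref{alg:rank} send $\ell$ intervals, that is, $2\ell$ numbers, in one round. The first suits few feeders and the second suits small feeders.

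\begin{algorithm}[H]
\caption{Bids indexed by budget}\label{alg:budget}
\begin{algorithmic}[1]
\State Set $\beta=s^{1/\ell}$ and $b_j=D^2\beta^{j-\ell}$ for $j=1,\dots,\ell$.
\State Feeder $g$ sends the intervals $I_{g,j}=\{\one^T\x_g:\ \x_g\text{ in its box},\ \|\x_g-\cc_g\|^2\le b_j\}$.
\State The operator chooses indices $j_g$ that minimize $\sum_g b_{j_g}$ subject to $P\in\sum_g I_{g,j_g}$, and assigns totals $y_g\in I_{g,j_g}$ with sum $P$.
\State Feeder $g$ uses the point of its box with total $y_g$ that is nearest to $\cc_g$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Bids indexed by rank}\label{alg:rank}
\begin{algorithmic}[1]
\State Set $\beta=\max(4,n^{1/\ell})$ and $\ww_g(\theta)=[\cc_g+\theta\one]$.
\State For $j=0,\dots,\ell-1$, feeder $g$ finds the $\lceil\beta^j\rceil$-th largest $\theta_j^+$ of its numbers $\overline p_i-c_i$ and the $\lceil\beta^j\rceil$-th largest $\theta_j^-$ of its numbers $c_i-\underline p_i$. Both are $0$ if $\lceil\beta^j\rceil>n$. It sends the interval $I_{g,j}$ with endpoints $\one^T\ww_g(-\theta_j^-)$ and $\one^T\ww_g(\theta_j^+)$.
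\State For $y\in I_{g,0}$ let $y^{(j)}$ be the projection of $y$ onto $I_{g,j}$, let $y^{(\ell)}=0$, and put
\[\tilde H_g(y)=\textstyle\sum_{j=1}^{\ell}\beta^{-j}(y^{(j-1)}-y^{(j)})^2 .\]
\State The operator minimizes $\sum_g\tilde H_g(y_g)$ over totals $y_g\in I_{g,0}$ with sum $P$.
\State Feeder $g$ uses the point of its box with total $y_g$ that is nearest to $\cc_g$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:sum} can use several rounds. The operator needs only sums over all users, which can be reported in the original coordinates, so it need not know $\z$. We write $M=\prod_{t=1}^r(m_t+1)$.

\begin{algorithm}[H]
\caption{Threshold sums, for $2\ell+2\le M$}\label{alg:sum}
\begin{algorithmic}[1]
\State Set $\beta=N^{1/(2\ell)}$. The thresholds are $0$ and $\pm D\beta^{j-\ell}$, $j=1,\dots,\ell$.
\State The operator searches for $P$ among the $2\ell+1$ nondecreasing totals $\one^T[\theta\one]$. In round $t$ it measures at most $m_t$ of them, chosen to split the remaining gaps into $m_t+1$ nearly equal groups.
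\State If a measured total equals $P$, the users take the corresponding point $[\theta\one]$. Otherwise the search ends with adjacent measured thresholds $\theta<\theta'$ whose totals enclose $P$, and the users take the convex combination of $[\theta\one]$ and $[\theta'\one]$ with total $P$.
\end{algorithmic}
\end{algorithm}

All these messages are continuous in the limits. For Algorithms \ref{alg:rank} and \ref{alg:sum} this holds because projections and order statistics are continuous. In Algorithm \ref{alg:budget} the upper endpoint of $I_{g,j}$ is $\one^T\cc_g+\max\{\sum_i\min(v_i,\overline p_i-c_i):\vv\ge0,\ \|\vv\|^2\le b_j\}$, and the lower endpoint is analogous.

\section{Tracking Statements}
A sequence of problems is \emph{admissible} if it satisfies the following for all $k$.
\begin{assumption}[Curvature]
Each $f_i(\cdot,k)$ is strongly convex and has a Lipschitz derivative.
\end{assumption}
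\begin{assumption}[Feasibility]\label{as:feas}
$\sum_i\underline p_i^{[k]}<P^{[k]}<\sum_i\overline p_i^{[k]}$.
\end{assumption}
\begin{assumption}[Drift]
$\|\p^{\star[k+1]}-\p^{\star[k]}\|\le\Delta$, where $\Delta>0$.
\end{assumption}
A protocol is \emph{feasible} if $\q^{[k]}$ satisfies the constraints of \eqref{eq:problem} at every $k\ge1$ on every admissible sequence. The optimal error per unit of drift is
\[
\E(m_1,\dots,m_r)=\inf_{\text{feasible protocols}}\ \sup_{\text{admissible sequences}}\ \limsup_{k\to\infty}\frac{\|\q^{[k]}-\p^{\star[k]}\|}{\Delta}.
\]
The analysis in \cite{mj} also assumes uniform curvature bounds and a bound on the drift of the ADMM multiplier. Our upper bounds need neither. Our lower bounds use only sequences with $f_i(p,k)=p^2/2$ and $P^{[k]}=0$. For these the condition number is $1$ and the multiplier is $-\p^{\star[k]}$, so its drift is at most $\Delta$ too. They therefore satisfy the assumptions of \cite{mj}.

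We need two lemmas. The first says that $m$ continuous numbers leave one of $m+1$ blocks of parameters completely undetermined, in a form that can be iterated. Let $F$ be a compact metric space and let $X$ be a nonempty compact convex subset of a Euclidean space. A continuous map $\pi:F\to X$ is \emph{universal} if every continuous $h:F\to X$ agrees with $\pi$ at some point \cite{hol}. The identity of $X$ is universal by Brouwer's theorem. A universal map is onto, as we see by taking $h$ constant.

\begin{lemma}\label{lem:hide}
Let $\pi:F\to X$ be universal.
\begin{enumerate}
\item[(a)] If $X'\subset X$ is nonempty, compact and convex, then $\pi:\pi^{-1}(X')\to X'$ is universal.
\item[(b)] Suppose $X=X_0\times\dots\times X_m$ and $\pi=(\pi_0,\dots,\pi_m)$. For every continuous $\phi:F\to\mathbb R^m$ there are $i$ and $y$ such that $\pi_i:\phi^{-1}(y)\to X_i$ is universal.
\end{enumerate}
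\end{lemma}
\begin{proof}
A continuous map from a closed subset of $F$ into a compact convex set extends to $F$: apply Tietze's theorem and then project onto the set. For (a), extend a given $h:\pi^{-1}(X')\to X'$ in this way. The extension agrees with $\pi$ at some point, and that point lies in $\pi^{-1}(X')$.

Suppose (b) fails. Then for each $y\in\phi(F)$ and each $i$ there is a continuous $h_{y,i}:F\to X_i$ such that the compact set $Z_{y,i}=\{h_{y,i}=\pi_i\}$ misses $\phi^{-1}(y)$. The open sets $V_y=\mathbb R^m\setminus\bigcup_i\phi(Z_{y,i})$ cover the compact set $\phi(F)$.

For $i=0,\dots,m$, consider the points of $\mathbb R^m$ all of whose coordinates are at distance at least $1/(2m+2)$ from $\mathbb Z+i/(m+1)$. They form a family $\mathcal C_i$ of disjoint closed cubes. Each coordinate of a point excludes at most one $i$, so the $m+1$ families cover $\mathbb R^m$. By the Lebesgue number lemma, we can shrink the whole pattern so that each cube $Q$ that meets $\phi(F)$ satisfies $Q\cap\phi(F)\subset V_{y(Q)}$ for some $y(Q)$.

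Define $h_i=h_{y(Q),i}$ on $\phi^{-1}(Q)$ for each of the finitely many such cubes in $\mathcal C_i$, and extend it to a map $F\to X_i$. As $\pi$ is universal, some $x$ has $h_i(x)=\pi_i(x)$ for all $i$. Choose $i$ and $Q\in\mathcal C_i$ with $\phi(x)\in Q$. Then $x\in Z_{y(Q),i}$, which contradicts $\phi(x)\in V_{y(Q)}$.
\end{proof}

The second lemma turns undetermined limits into tracking error. Fix a feasible protocol and an admissible past with $\p^{\star[k-1]}=0$, and let $f_i(p,k)=p^2/2$ and $P^{[k]}=0$. Let $A$ be a set of feeders, divided into two halves. Give each feeder in $A$ two sets of limits, called \emph{rich} and \emph{poor}, and give every other feeder one set. Making each half rich or poor gives four instances, $\mathrm{rr}$, $\mathrm{rp}$, $\mathrm{pr}$ and $\mathrm{pp}$.

\begin{lemma}\label{lem:swap}
Let $\delta,U>0$, and suppose that
\begin{enumerate}
\item[(i)] the instances $\mathrm{rr},\mathrm{rp},\mathrm{pr}$ produce the same messages;
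\item[(ii)] each of them satisfies Assumption \ref{as:feas} and has a feasible point of norm at most $\Delta$;
\item[(iii)] in $\mathrm{pp}$, the upper limits outside some set $O$ of at most $U$ users sum to $-\delta$.
\end{enumerate}
Then $\|\q^{[k]}-\p^{\star[k]}\|\ge\delta/\sqrt{2U}-\Delta$ on $\mathrm{rp}$ or on $\mathrm{pr}$.
\end{lemma}
\begin{proof}
The optimum is the feasible point of least norm. By (ii) it has norm at most $\Delta$ in the three instances. They are therefore admissible continuations, and their allocations are feasible. Put $\q=\q^{\rm rp}+\q^{\rm pr}-\q^{\rm rr}$, so that $\one^T\q=0$. By (i), a feeder's allocation in these instances depends only on its own limits. Hence each block of $\q$ equals the corresponding block of $\q^{\rm rp}$ or of $\q^{\rm pr}$, and lies in that feeder's box in $\mathrm{pp}$. By (iii) and the Cauchy--Schwarz inequality,
\[
\delta^2\le\Big(\sum_{i\in O}q_i\Big)^2\le U\|\q\|^2\le U\big(\|\q^{\rm rp}\|^2+\|\q^{\rm pr}\|^2\big).\qedhere
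\]
\end{proof}

To bound $\E$ from below it suffices to construct such instances after an arbitrary past of the above kind. At even times we give every user the limits $-1$ and $1$, so that the optimum is $0$. At odd times we use the instance provided by Lemma \ref{lem:swap}. The resulting sequence is admissible and has a large error at every odd time. Since all limits can be rescaled, we may give $\Delta$ any convenient value.

Both lower bounds use the following limits. Fix integers $\beta\ge4$ and $J\ge1$, and put $\gamma=4\beta$ and $n_j=\beta^{J-j}$. A \emph{profile} is a vector $0=Y_0\le Y_1\le\dots\le Y_J$. A feeder with this profile has $J$ classes of users. Class $j$ consists of $n_j$ users with lower limit $0$ and upper limit $(Y_j-Y_{j-1})/n_j$. Users whose limits we do not specify are fixed at $0$. We use three facts.
\begin{enumerate}
\item[(P1)] Putting classes $1,\dots,j$ at their upper limits and the others at $0$ gives total $Y_j$ and squared norm at most $Y_j^2/n_j$.
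\item[(P2)] For $0\le j\le J$, the classes beyond $j$ contain at most $2\beta^{J-j-1}$ users.
\item[(P3)] $\gamma^{J-j}4^j/n_j=4^J$.
\end{enumerate}

\begin{theorem}[One round]\label{th:one}
Let $m\ge2$, $\ell=\lfloor m/2\rfloor$ and $K=\min(n,s)$. For the protocols of Section 2, with free past data,
\[
\frac1{100}K^{1/(2\ell)}-1\ \le\ \E(m)\ \le\ 13\,K^{1/(2\ell)} .
\]
\end{theorem}
\begin{proof}
Part 1 proves the lower bound. Parts 2 and 3 bound the errors of Algorithms \ref{alg:budget} and \ref{alg:rank}, and the better of the two gives the upper bound.

\emph{Part 1:} Let $J=\ell+1$ and $\beta=\lfloor K^{1/\ell}/20\rfloor$. If $\beta<4$ the claimed bound is negative. Otherwise $\beta\ge K^{1/\ell}/25$ and $K\ge5\gamma^\ell$. Take $\Delta=2^{J+1}$.

Give a feeder a profile $Y^+$ and, on other users, the mirror image of a profile $Y^-$, with upper limits $0$ and negative lower limits. By (P2) this takes at most $4\beta^\ell\le n$ users. Let each $Y_j^\pm$ range over $[2^{j-1},2^j]$. The parameters form a product of $2J$ intervals, and we pad the message with zeros to length $2J-1\ge m$. By Lemma \ref{lem:hide}(b), each feeder has a message and a parameter $Y_j^\pm$ such that every value of this parameter is consistent with this message.

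Since $2\sum_{j=1}^J2\gamma^{J-j}<5\gamma^\ell\le s$, there are a sign and an index $j$ that are obtained for at least $2\gamma^{J-j}$ feeders. Let $A$ consist of exactly that many of them, divided into equal halves. We treat the sign $+$; for the other sign, reverse all signs below and in Lemma \ref{lem:swap}. For each feeder in $A$ choose rich limits with $Y_j^+=2^j$ and poor limits with $Y_j^+=2^{j-1}$ that produce the same message. This gives (i).

Let $\tau=\frac43 2^{j-1}$. In each of $|A|$ further feeders, fix $n_j$ users at $-\tau/n_j$. In $\mathrm{rr}$, $\mathrm{rp}$ and $\mathrm{pr}$, the upward classes $1,\dots,j$ of $A$ have total upper limit at least $\frac32 2^{j-1}|A|>\tau|A|$. So Assumption \ref{as:feas} holds, and scaling down the points of (P1) gives a feasible point. By (P3) its squared norm is at most $|A|(4^j+\tau^2)/n_j\le4\cdot4^J=\Delta^2$. This gives (ii).

Let $O$ consist of the upward classes beyond $j$ in $A$. Then (iii) holds with
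\[
\delta=|A|(\tau-2^{j-1})=\tfrac13\gamma^{J-j}2^j,\qquad U=4\gamma^{J-j}\beta^{J-j-1}.
\]
Hence $\delta^2/(2U\Delta^2)=\beta/288\ge K^{1/\ell}/7200$, and Lemma \ref{lem:swap} gives the bound.

\emph{Part 2:} In Algorithm \ref{alg:budget}, let $j_g$ be the least index with $b_{j_g}\ge\|\p_g^\star-\cc_g\|^2$. It exists by \eqref{eq:pyth}. These indices are available to the operator, and
\[
\sum_gb_{j_g}\le sb_1+\beta\|\p^\star-\cc\|^2\le2\beta D^2 .
\]
The output is therefore feasible and has $\|\q-\cc\|^2\le2\beta D^2$. Its error is at most $(1+\sqrt{2\beta})D\le3s^{1/(2\ell)}D$.

\emph{Part 3:} In Algorithm \ref{alg:rank}, $I_{g,0}$ is the full range of totals of feeder $g$, so the output is feasible. Define $H_g$ in the same way as $\tilde H_g$, but with $y^{(\ell)}=\one^T\cc_g$. Since $\beta^\ell\ge n$,
\begin{equation}\label{eq:HH}
\big|\tilde H_g(y)^{1/2}-H_g(y)^{1/2}\big|\le\beta^{-\ell/2}|\one^T\cc_g|\le\|\cc_g\| .
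\end{equation}
The point of the box with total $y$ that is nearest to $\cc_g$ has the form $\ww_g(\theta)$. We claim that
\begin{equation}\label{eq:equiv}
H_g(y)\le\|\ww_g(\theta)-\cc_g\|^2\le4\beta H_g(y).
\end{equation}
By symmetry assume $0\le\theta\le\theta_0^+$. Put $\vartheta_j=\min(\theta,\theta_j^+)$ for $j<\ell$ and $\vartheta_\ell=0$. Then $\ww_g(\theta)-\cc_g$ is the sum of the nonnegative vectors $\vv_j=\ww_g(\vartheta_{j-1})-\ww_g(\vartheta_j)$, $j=1,\dots,\ell$, whose totals are $e_j=y^{(j-1)}-y^{(j)}$. If $\vv_j\ne0$, the choice of ranks shows that it has at most $\beta^j$ nonzero entries, and that at least $\beta^{j-1}$ of them take the largest possible value $\vartheta_{j-1}-\vartheta_j$.

The first fact gives $\|\sum_j\vv_j\|^2\ge\sum_j\|\vv_j\|^2\ge\sum_j\beta^{-j}e_j^2=H_g(y)$. The second gives $\|\vv_j\|_\infty\le\beta^{1-j}e_j$. With $a_j=\beta^{-j/2}e_j$ and $\beta\ge4$ we obtain
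\[
\Big\|\sum_j\vv_j\Big\|^2\le2\sum_{i\le j}e_i\|\vv_j\|_\infty\le2\beta\sum_{i\le j}2^{-(j-i)}a_ia_j\le4\beta\sum_ja_j^2 ,
\]
which proves \eqref{eq:equiv}.

Compare the operator's totals $y_g$ with the totals $\one^T\p_g^\star$. Using \eqref{eq:HH} twice, and then \eqref{eq:equiv} and \eqref{eq:pyth},
\[
\Big(\sum_gH_g(y_g)\Big)^{1/2}\le\Big(\sum_gH_g(\one^T\p_g^\star)\Big)^{1/2}+2\|\cc\|\le\|\p^\star-\cc\|+2\|\cc\|\le3D .
\]
Thus $\|\q-\cc\|\le6\sqrt\beta D\le12n^{1/(2\ell)}D$, and the error is at most $13n^{1/(2\ell)}D$.
\end{proof}

In Part 1 we chose the demand and the set $A$ after seeing which parameter was hidden. With several rounds this is not possible, because the first messages commit us to both. We will instead start with many feeders and retire most of them as the rounds proceed, with limits that absorb exactly the right part of the demand.

\begin{theorem}[Several rounds]\label{th:many}
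Let $M=\prod_{t=1}^r(m_t+1)$. For the protocols of Section 2, with free past data,
\[
\E(m_1,\dots,m_r)\ge\frac{4^{-r}}{100}K^{1/(2\cdot3^rM)}-1 .
\]
If $M\ge4$ and $\ell=\lfloor M/2\rfloor-1$, then Algorithm \ref{alg:sum} is feasible and has error at most $3N^{1/(4\ell)}D$. Hence $\E(m_1,\dots,m_r)\le3N^{1/(4\ell)}$.
\end{theorem}
\begin{proof}
Part 1 constructs the instances, Part 2 applies Lemma \ref{lem:swap}, and Part 3 treats Algorithm \ref{alg:sum}.

\emph{Part 1:} Put $w_r=1$ and $w_{t-1}=3(m_t+1)w_t$. Let $J=w_0=3^rM$ and $\beta=\lfloor K^{1/J}/8\rfloor$. If $\beta<4$ the claimed bound is negative. Otherwise $\beta\ge K^{1/J}/10$. Take $\Delta=2^{r+J+1}$, and define
\[
X_{a,b}=\{(Y_{a+1},\dots,Y_b):2^a\le Y_{a+1}\le\dots\le Y_b\le2^b\},\qquad
S_t(a)=2\cdot4^{r-t}\gamma^{J-a-1},\qquad \tau_a=\tfrac43 2^a .
\]
Choose a set $A_0$ of $S_0(0)$ feeders, whose profiles will lie in $X_{0,J}$. In each of $|A_0|$ further feeders fix $n_1$ users at $-\tau_0/n_1$. The feeders in $A_0$ must then have total $d=|A_0|\tau_0$. There are enough users and feeders: since $J\ge2r$, we have $K\ge(2\gamma)^J\ge\max(2\beta^{J-1},2S_0(0))$.

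After round $t$ we maintain an index $a_t$ and a set $A_t\subset A_0$ of $S_t(a_t)$ \emph{active} feeders. The indices $a_t+1,\dots,a_t+w_t$ form the \emph{window}. The following properties hold.
\begin{enumerate}
\item[(I1)] Each active feeder has a compact set $F_g\subset X_{0,J}$ of profiles, and restriction to the window is a universal map $F_g\to X_{a_t,a_t+w_t}$.
\item[(I2)] Each \emph{retired} feeder $g\in A_0\setminus A_t$ has a fixed profile with a constant value $v_g$ on the window, and $\sum_{g\in A_0\setminus A_t}v_g+|A_t|\tau_{a_t}=d$.
\item[(I3)] All choices of profiles from the sets $F_g$ give the same messages in rounds $1,\dots,t$.
\end{enumerate}
They hold for $t=0$ with $a_0=0$ and $F_g=X_{0,J}$.

Consider round $t$, and write $a=a_{t-1}$ and $w=w_{t-1}$. By (I3), each feeder's next message is a fixed continuous function of its own profile. The set $X_{a,a+w}$ contains the compact convex set
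\[
X'=\prod_{i=0}^{m_t}X_{a+iw_t,\,a+(i+1)w_t}\times\{(2^{a+w},\dots,2^{a+w})\},
\]
in which the $m_t+1$ blocks occupy the first third of the window. Apply Lemma \ref{lem:hide}(a) to $X'$, and then Lemma \ref{lem:hide}(b). For each active feeder we obtain an index $i$ and a compact set $F_g'\subset F_g$ on which its message is constant and restriction to block $i$ is universal.

Since $\gamma\ge16$, we have $\sum_iS_t(a+iw_t)\le\frac{16}{15}S_t(a)<S_{t-1}(a)$. So some $i$ is obtained for at least $S_t(a+iw_t)$ feeders. Put $a_t=a+iw_t$, let $A_t$ consist of exactly $S_t(a_t)$ of these feeders, and replace their sets $F_g$ by $F_g'$.

Retire the other feeders of $A_{t-1}$ with the value
\[
v=\frac{|A_{t-1}|\tau_a-|A_t|\tau_{a_t}}{|A_{t-1}|-|A_t|}.
\]
We have $\tau_{a_t}\ge\tau_a$ and $|A_t|\tau_{a_t}=\frac14(2/\gamma)^{a_t-a}|A_{t-1}|\tau_a\le\frac14|A_{t-1}|\tau_a$. Hence $2^a\le v\le\tau_a<2^{a+1}$, and $(v,\dots,v)\in X_{a,a+w}$. Universal maps are onto, so each of these feeders has a profile in its old set $F_g$ that equals $v$ on the old window. Fix that profile, which also fixes the feeder's message in round $t$. This restores (I1)--(I3).

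\emph{Part 2:} After round $r$ the window is the single index $j=a_r+1$, and $|A_r|=2\gamma^{J-j}$. Let $A=A_r$, divided into equal halves. By (I1), each feeder in $A$ has a rich profile in $F_g$ with $Y_j=2^j$ and a poor one with $Y_j=2^{j-1}$. Condition (i) of Lemma \ref{lem:swap} is (I3). By (I2), the sum of $Y_j$ over $A_0$ in $\mathrm{pp}$ is $d-\delta$, where
\[
\delta=|A|(\tau_{j-1}-2^{j-1})=\tfrac13\gamma^{J-j}2^j .
\]
In the other three instances it is at least $d-\delta+|A|2^{j-2}>d$. They therefore satisfy Assumption \ref{as:feas}, and scaling down the points of (P1) gives a feasible point.

We bound the norm of this point. Consider a feeder retired in round $t$, and again write $a=a_{t-1}$ and $w=w_{t-1}$. Its classes $a+2,\dots,a+w$ are fixed at $0$, and $a<j\le a+w/3$. Its point thus has squared norm at most $4^{a+1}/n_{a+1}$. By (P3), the at most $S_{t-1}(a)$ such feeders contribute at most $2\cdot4^{r-t+1}4^J$. The feeders in $A$ contribute at most $2\cdot4^J$, and the fixed users contribute $|A_0|\tau_0^2/n_1=\frac89 4^{r+J}$. The sum is at most $(\frac83+\frac89)4^{r+J}\le\Delta^2$. This gives (ii).

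Let $O$ consist of the classes beyond $j$ in $A$ and, for each $t$, the classes beyond $a_{t-1}+w_{t-1}$ in the feeders retired in round $t$. In $\mathrm{pp}$ the upper limits outside $O$ sum to $-\delta$. Put $B=\gamma^{J-j}\beta^{J-j-1}$. By (P2), $A$ contributes at most $4B$ users to $O$, and round $t$ contributes at most
\[
2S_{t-1}(a)\beta^{J-a-w-1}=4\cdot4^{r-t+1}B\,\gamma^{j-a-1}\beta^{j-a-w}\le4\cdot4^{r-t+1}B .
\]
The inequality uses $\gamma\le\beta^2$ and $3(j-a)\le w$. So (iii) holds with $U=6\cdot4^rB$. Therefore
\[
\frac{\delta^2}{2U\Delta^2}=\frac{\beta}{432\cdot16^r}\ge\frac{K^{1/J}}{4320\cdot16^r},
\]
and Lemma \ref{lem:swap} gives the lower bound.

\emph{Part 3:} Since $|p_i^\star|\le D$, we have $[-D\one]\le\p^\star\le[D\one]$. The extreme totals thus enclose $P$. The thresholds define at most $M$ gaps, so the search ends as described. A point $[\hat\theta\one]$ with total $P$ is the feasible point of least norm, and so has norm at most $D$. This settles the case in which a measured total equals $P$.

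Otherwise assume by symmetry that $0\le\theta<\hat\theta<\theta'$. The absolute value of each entry of $[\theta\one]$ is nondecreasing in $\theta\ge0$, so $\|[\theta\one]\|\le D$. The vector $\vv=\q-[\theta\one]$ has entries between $0$ and $\theta'$. Entry $i$ of $[\theta\one]$ is at least $\min(\theta,p_i^\star)$, and therefore
\[
\|\vv\|^2\le\theta'\,\one^T\vv\le\theta'\sum_i(p_i^\star-\theta)_+ .
\]
If $\theta=0$, then $\theta'=\beta D/\sqrt N$ and the right side is at most $\beta D^2$. If $\theta>0$, then $\theta'=\beta\theta$, and the same bound follows from $(p-\theta)_+\le p^2/(4\theta)$. The error is at most $(2+\sqrt\beta)D\le3N^{1/(4\ell)}D$.
\end{proof}

For $n=s$ and one round of odd length $m\ge3$, Algorithm \ref{alg:sum} matches the lower bound of Theorem \ref{th:one}, which is then of order $N^{1/(2m-2)}$. In this case arbitrary continuous summaries gain only a constant factor over plain sums.

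The lower bounds also survive a small imbalance. If $|\one^T\q-P|\le\eta$ is allowed, Lemma \ref{lem:swap} holds with $\delta-3\eta$ in its conclusion, provided this is positive. Both constructions have $\delta\ge\Delta/6$. For $\eta=\Delta/36$ the two lower bounds therefore hold with $200$ in place of $100$.

Free past data strengthen the lower bounds, but they hide communication in the upper bounds. We now remove them. The second part of the proof uses the weighted-median technique from selection algorithms \cite{jm}.

\begin{theorem}[No free past data]\label{th:all}
Let $N\ge4$, $r\ge1$ and $\mu=\lceil(\log_2N)^{1/r}\rceil$. Suppose that $\Delta$ is known and that each feeder starts with its block of $\p^{\star[0]}$. There is a feasible protocol without free past data, with $r$ rounds of at most $7\mu$ numbers, such that $\|\q^{[k]}-\p^{\star[k]}\|\le400\Delta$ for all $k\ge1$ on every admissible sequence.
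\end{theorem}
\begin{proof}
Parts 1 and 2 consider one stored problem and a reference with $\|\z-\p^\star\|\le D$. They produce a reference within $D/2$ of $\p^\star$ in $r+35$ rounds of at most $3\mu$ numbers. Part 3 runs this procedure alongside Algorithm \ref{alg:sum}. Note that $\mu\ge2$.

\emph{Part 1:} Replace $\z$ by $[\z]$, which does not increase its distance to $\p^\star$. For a price $\nu$, let $x_i(\nu)$ minimize $f_i(x)-\nu x$ within the limits of user $i$. This response is continuous and nondecreasing on $[-\infty,\infty]$, and $\p^\star=\x(\nu^\star)$ for some $\nu^\star$. Prices are sent as $\arctan\nu$, so infinite values cause no difficulty. Put $\Psi_g(\nu)=\|(\x_g(\nu)-\z_g)_+\|^2$ and $\Psi=\sum_g\Psi_g$. These functions are continuous and nondecreasing, they vanish at $-\infty$, and $\Psi(\nu^\star)\le D^2$.

We maintain a price $\overline\nu\ge\nu^\star$ and a number $\alpha\ge1$ with $\Psi(\overline\nu)\le\alpha D^2$. In the first round each feeder sends the largest price at which $\Psi_g\le D^2$. The least of these prices serves as $\overline\nu$, with $\alpha=s$.

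In each later round let $\omega=\alpha^{1/\mu}$. Feeder $g$ sends $\psi_g=\Psi_g(\overline\nu)$ and, for $j=1,\dots,\mu$, the largest $\nu\le\overline\nu$ with $\Psi_g(\nu)\le\psi_g\omega^{-j}$. For every $\nu\le\overline\nu$ the operator then knows the least of the levels $\psi_g\omega^{-j}$, $0\le j\le\mu$, that is at least $\Psi_g(\nu)$. Call it $\hat\Psi_g(\nu)$. It is a nondecreasing left-continuous step function, and
\[
\Psi_g\le\hat\Psi_g\le\omega\Psi_g+\psi_g/\alpha .
\]
Hence $\sum_g\hat\Psi_g(\nu^\star)\le2\omega D^2$. The operator replaces $\overline\nu$ by the largest $\nu\le\overline\nu$ with $\sum_g\hat\Psi_g(\nu)\le2\omega D^2$, and replaces $\alpha$ by $2\alpha^{1/\mu}$. After $r$ such rounds, $\log_2\alpha\le2+\mu^{-r}\log_2s\le3$.

The mirrored procedure runs in parallel and finds $\underline\nu\le\nu^\star$ with $\|(\z-\x(\underline\nu))_+\|^2\le8D^2$. Together they use at most $2(\mu+1)\le3\mu$ numbers per round, and they give
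\[
\x(\underline\nu)\le\p^\star\le\x(\overline\nu),\qquad W:=\|\x(\overline\nu)-\x(\underline\nu)\|^2\le32D^2 .
\]

\emph{Part 2:} Feeder $g$ sends its contribution $W_g$ to $W$ and a price $\nu_g\in[\underline\nu,\overline\nu]$ with $\|\x_g(\nu_g)-\x_g(\underline\nu)\|^2=W_g/2$. By monotonicity, also $\|\x_g(\overline\nu)-\x_g(\nu_g)\|^2\le W_g/2$. The operator takes a median $\nu$ of the $\nu_g$ with weights $W_g$, and measures $\one^T\x(\nu)$ in a second round. It sets $\overline\nu=\nu$ if this total is at least $P$, and $\underline\nu=\nu$ otherwise.

The two responses still enclose $\p^\star$. Feeders that carry at least half of $W$ have their contributions at least halved, so $W$ shrinks by a factor of $3/4$ or better. After $17$ repetitions, $W\le32(3/4)^{17}D^2<D^2/4$. The new reference is $\x(\overline\nu)$.

\emph{Part 3:} The $r+35$ rounds fit into $36$ time steps. Suppose $\|\z-\p^{\star[36b]}\|\le72\Delta$, as holds for $b=0$. During steps $36b+1,\dots,36b+36$, apply Parts 1 and 2 to the stored problem of time $36b$. The new reference is within $36\Delta$ of $\p^{\star[36b]}$, and hence within $72\Delta$ of $\p^{\star[36b+36]}$.

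During the same steps, allocate by Algorithm \ref{alg:sum} with the old reference, $D=108\Delta$, and $4\mu$ numbers per round. Then $M\ge4\mu^r$ and $\ell\ge\log_2N$. By Theorem \ref{th:many} the allocation is feasible, with error at most $3\cdot2^{1/4}\cdot108\Delta<400\Delta$. The messages of Parts 1 and 2 do not depend on the current limits, so the continuity condition holds.
\end{proof}

\begin{corollary}\label{cor}
Fix $C\ge400$ and $\varepsilon>0$, and let $N\to\infty$ with $K\ge N^\varepsilon$. Consider feasible protocols of Section 2 with worst-case asymptotic error at most $C\Delta$, either with free past data or with only the warm start of Theorem \ref{th:all}. The least possible value of $b=m_1+\dots+m_r$ is $\Theta((\log N)^{1/r})$ for each fixed $r$, and $\Theta(\log\log N)$ if $r$ may be chosen freely.
\end{corollary}
\begin{proof}
Theorem \ref{th:many} gives $\ln K\le2\cdot3^rM\ln(100\cdot4^r(C+1))$. For fixed $r$, use $M\le(b+1)^r$. In general, use $r\le b$ and $M\le2^b$. The upper bounds follow from Theorem \ref{th:all}, with $r=\lceil\log_2\log_2N\rceil$ and $\mu=2$ in the second case.
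\end{proof}

\section{Numerical Example}
The mechanism of the lower bounds can be checked by hand. Take $200$ feeders of $100$ users, costs $p^2/2$, previous optimum $0$, and $P=80$. In a rich feeder every user has limits $0$ and $0.01$. In a poor feeder one user has limits $0$ and $1$, and the others are fixed at $0$. Suppose that the feeders report only their total limits and that the operator assigns a total to each of them. Both types report $0$ and $1$.

The $100$ largest assignments add up to at least $40$. Let those feeders be poor and the others rich. The allocation then has norm at least $40/\sqrt{100}=4$. The optimum spreads the power evenly over $10100$ users and has norm $80/\sqrt{10100}<0.8$. The error is thus more than four times the drift. Theorem \ref{th:one} shows that every fixed number of continuous reports leaves an ambiguity of this kind in a large enough system.

\section{Conclusions}
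For deterministic protocols with simultaneous continuous messages, we have determined the one-round trade-off between message length and feasible tracking up to absolute constants. When $n$ and $s$ are both powers of $N$, the linear traffic of \cite{mj} between a feeder and the operator can be reduced to order $\log N$ in one round, $\sqrt{\log N}$ in two, and $\log\log N$ in many. It cannot be reduced further without losing a size-independent error bound.

Unlike ADMM, our protocols use a known drift bound, and we have not counted the operator's replies or the traffic inside a feeder. The constants are not optimized. The exact exponent for several rounds remains open. The lower bounds do not cover feeders that speak one after another within a round. Nor do they cover randomized messages, which are known to evade bounds based on continuity in other problems \cite[Remark 5]{knu}.

\end{document}
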